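# Eigenvalue-Preserving Observability Blocking When the Measurement Nodes Are Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** The problem of making an $n$-node synchronization network unobservable from *every* set of $m$ nodes, using one state feedback that keeps all open-loop eigenvalues, is studied. First, an algorithm is given which hides $d$ dimensions of the state from each such set whenever there are at least $16\,d^{1/m}n^{1-1/m}$ actuation nodes. It applies to every controllable, strongly connected network, and the closed loop still synchronizes. Next, a converse is obtained for undirected graphs with generic weights: if no vertex-cutset is smaller than the number of actuation nodes, that number must exceed $d^{1/m}n^{1-1/m}$. Finally, sharp counts are found for undirected complete graphs with generic weights. For $d=1$ and fixed $m\ge2$, the minimum is $(1+o(1))\,n^{1-1/m}$. When $n=p^2+p+1$, all pairs of nodes can be blocked with $p+2$ actuation nodes exactly when a projective plane of order $p$ exists.

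## I. Introduction

Whether a network's state can be recovered from a few nodes depends on where its eigenvectors vanish. This fact underlies work on sensor and actuator placement [1], and on small perturbations that destroy observability [2]. It also offers a defense against eavesdropping, since feedback can move the zeros of the eigenvectors.

Al Maruf and Roy [3], [4] developed this defense for synchronization processes. They showed that, in a controllable network, $m+2$ actuation nodes can hide a mode from $m$ specified measurement nodes without changing any eigenvalue. For a real mode $m+1$ suffice, and a separating cutset can lower the count further. These designs require the operator to know which nodes are measured. A passive eavesdropper, however, need not reveal its location, and may choose it after the controller is installed.

We therefore ask how many actuation nodes are needed when only the *number* of measurement nodes is known. One cannot block the union of the candidate sets, which is the whole network. Nor can one generally spend a mode on each set, since there are $\binom nm$ sets and only $n$ modes. The modes have to be shared. We obtain three results:

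- In every controllable, strongly connected network, $16\,d^{1/m}n^{1-1/m}$ actuation nodes suffice to hide $d$ dimensions from all $m$-sets while preserving the eigenvalues and synchronization. Complex and repeated eigenvalues are allowed.

- For generically weighted undirected graphs, a necessary condition is given in terms of cutsets. For well-connected graphs, it matches the first result up to the factor 16.

- For generically weighted undirected complete graphs, the optimal leading constant is 1 when $d=1$ and $m\ge2$ is fixed. The exact count is found at the sizes of finite projective spaces, and equality in the lower bound for pairs is tied to the existence of symmetric designs.

The method of [4] has been extended to integrator networks [5], power networks [6], and partial state measurements [7], and related feedback designs protect a network's topology [8]. In these studies, observability is blocked for a given output matrix. To our knowledge, the count for unknown locations has not been determined. Our converse uses the hitting-set view of minimal controllability in [1], together with standard counting for covering designs [9]. The main difficulty is on the constructive side: up to order $n$ vectors with prescribed zeros must be linearly independent before they can be eigenvectors of one closed loop.

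Section II states the problem, and Section III collects facts on eigenstructure assignment. Section IV contains the designs and proofs. Sections V and VI give examples and conclusions.

## II. Problem Formulation

Let $\mathcal G$ be a strongly connected digraph on $\mathcal V=\{1,\dots,n\}$, with positive edge weights and Laplacian $L$. Then $L\mathbf 1=0$, the zero eigenvalue is simple, and all other eigenvalues have positive real part. We label the actuation nodes as $A=\{1,\dots,q\}$ and put $B=[e_1\ \cdots\ e_q]$. For $S\subseteq\mathcal V$, let $C_S$ select the coordinates in $S$. With the input $u=-Fx$, where $F$ is real, the model is
$$\dot x=-(L+BF)x,\qquad y=C_Sx .$$

We call $F$ *eigenvalue-preserving* if $L+BF$ and $L$ have the same characteristic polynomial. For integers $1\le m\le n$ and $d\ge1$, we call $F$ *$(m,d)$-blocking* if the unobservable subspace has dimension at least $d$ for every $S$ with $|S|=m$. The set $S$ may contain actuation nodes.

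Our goal is to find how large $q$ must be for one $F$ to have both properties. If also $F\mathbf 1=0$, every closed-loop trajectory converges to a multiple of $\mathbf 1$, so synchronization is retained.

For an undirected graph, a statement holds for *generic weights* if it holds for all positive weight vectors $w$ outside the zero set of a nonzero polynomial.

## III. Preliminaries

Every closed-loop eigenvector at $\lambda$ lies in
$$\mathcal N(\lambda)=\{v\in\mathbb C^n:(L-\lambda I)v\in\operatorname{im}B\}.$$
We use the following converse, which is a form of the assignment results of [10], [11].

**Proposition 1:** *Let $(L,B)$ be controllable. Let $(\lambda_i,v_i)$ be a list of pairs, closed under conjugation, with linearly independent vectors $v_i\in\mathcal N(\lambda_i)$. Suppose that no number is listed more often than its algebraic multiplicity in $L$. Then some real eigenvalue-preserving $F$ satisfies $(L+BF)v_i=\lambda_iv_i$ for all $i$.*

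Indeed, the equations $BFv_i=(\lambda_iI-L)v_i$ define a real feedback on the span of the $v_i$ and make that span invariant. The quotient system is controllable, so pole placement supplies the remaining eigenvalues.

We also use the Brunovský form [12]. For a controllable pair, there are integers $\kappa_1\ge\dots\ge\kappa_q\ge1$ with sum $n$, and a real basis $\{z_{j,a}:1\le j\le q,\ 0\le a<\kappa_j\}$, such that
$$\mathcal N(\lambda)=\operatorname{im}\Phi(\lambda)\ \text{ for all }\lambda,\qquad \Phi(s)h=\sum_{j=1}^q h_j\sum_{a<\kappa_j}s^az_{j,a}. \tag{1}$$
The basis vectors with first index $j$ form *chain* $j$. The *pivot* of a nonzero vector $\Phi(\lambda)h$ is the least $j$ with $h_j\ne0$. By echelon reduction, the number of pivots occurring in a subspace of $\mathcal N(\lambda)$ equals its dimension.

Lastly, we need an *extension rule*. Let $U$ and $W$ be subspaces of $\mathbb C^n$, with $U$ closed under conjugation.

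- If $W$ is closed under conjugation and $\dim W\ge\dim U+1$, then $W$ contains a real vector outside $U$.
- If $\dim W\ge\dim U+2$, then $W$ contains a vector $v$ such that $v,\bar v$ are independent modulo $U$.

For the second statement, take two real functionals that vanish on $U$ and are independent on $W$. Then choose $v\in W$ on which they equal $1$ and $\sqrt{-1}$.

## IV. Main Results

Section IV.A gives a design for arbitrary controllable networks. Section IV.B gives the cutset converse. Section IV.C obtains sharp counts for complete graphs.

### A. General Design for Unknown Measurement Nodes

We will cover the $m$-sets by a small family of larger sets, and make $d$ eigenvectors vanish on each member. The covering is adapted to the network by the following lemma.

**Lemma 1:** *Associate with each node a vector over some field. Let $\ell\ge1$ be an integer and let $g=\lfloor n/\ell\rfloor$. There are families $\mathcal I$ and $\mathcal R$ of node sets such that:*

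1. *every $m$-set lies in a member of $\mathcal I\cup\mathcal R$;*
2. *$|\mathcal I|\le\binom gm$, and each member of $\mathcal I$ consists of $m\ell$ nodes with independent vectors;*
3. *$|\mathcal R|\le\sum_{i<m}\binom gi$, and the vectors of each member of $\mathcal R$ have rank less than $m\ell$.*

**Proof:** We grow a binary tree of pairs $(X,P)$ of disjoint sets, with $X$ independent. The root is $(\emptyset,\mathcal V)$.

If $|X|=m\ell$, stop and put $X$ in $\mathcal I$. Otherwise, look for an $\ell$-set $Y\subseteq P$ with $X\cup Y$ independent. If one exists, fix it and create an *accepting* child $(X\cup Y,P\setminus Y)$ and a *rejecting* child $(X,P\setminus Y)$. If none exists, stop and put $X\cup P$ in $\mathcal R$. Its rank is less than $|X|+\ell\le m\ell$.

The depth is at most $g$, and a leaf is determined by the levels at which its path accepts. Leaves of the first kind have $m$ acceptances, and the others have fewer. This gives both counts.

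Given an $m$-set $S$, descend by accepting exactly when $Y$ meets $S$. Throughout the descent, $S\subseteq X\cup P$ and $|S\cap X|\ge|X|/\ell$. Hence the set recorded at the leaf contains $S$. ∎

Now assume that $(L,B)$ is controllable and $q\ge16\alpha n$, where $\alpha=(d/n)^{1/m}$. Put
$$\ell=\lceil 6\alpha n/m\rceil,\quad k=m\ell,\quad g=\lfloor n/\ell\rfloor,\quad b=d\sum_{i\le m}\binom gi,\quad b'=d\sum_{i<m}\binom gi .$$
Split $\Phi=[\Phi_1\ \Phi_2]$ after $r=\lceil q/2\rceil$ columns. Let $\pi$ be the projection onto the first $r$ chains along the others, and put
$$\sigma=\sum_{j\le r}\kappa_j\ge n/2,\qquad \tau=\sum_{j>r}(\kappa_j-1).$$

We define a real polynomial vector $\psi(s)$ of length $r$ as follows. If $\pi\mathbf 1\ne0$, write $\pi\mathbf 1=\Phi_1(0)\eta$. Otherwise take any nonzero $\eta\in\mathbb R^r$. List the first $r$ chains, beginning with one for which $\eta_j\neq0$. Set $\psi_j=\eta_j$ for that chain. For each other chain set $\psi_j=\eta_j+s^{n_j}$, where $n_j$ is the total length of the chains listed before it. The $\sigma$ chain coordinates $s^a\psi_j(s)$ of $\Phi_1(s)\psi(s)$ then have degrees $0,1,\dots,\sigma-1$. By interpolation,
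$$\text{the values of }\Phi_1\psi\text{ at any }\sigma\text{ or fewer distinct points are independent.} \tag{2}$$

The algorithm builds a list for Proposition 1. To *serve* a set $Z$ means to append a pair $(\lambda,v)$, where $\lambda$ is an eigenvalue not yet listed, $0\ne v\in\mathcal N(\lambda)$, and $C_Zv=0$. In every step, $v$ is taken real if $\lambda$ is real. Otherwise $(\bar\lambda,\bar v)$ is appended too.

**Algorithm 1:**

1. Start the list with $(0,\mathbf 1)$.

2. Let $\mu_\lambda$ denote the algebraic multiplicities of $L$. If $\sum_\lambda(\mu_\lambda-m)_+\ge d$, choose integers $0\le\nu_\lambda\le(\mu_\lambda-m)_+$ with $\nu_{\bar\lambda}=\nu_\lambda$ and with sum $d$ or $d+1$. For each $\nu_\lambda>0$, list $m+\nu_\lambda$ vectors of $\mathcal N(\lambda)$, keeping the list independent. Then go to Step 6.

3. If $\tau\ge2b$, apply Lemma 1 to the rows of the identity matrix. Serve each resulting set $d$ times. Each time, use a vector whose pivot $j$ is the pivot of at most $\kappa_j-2$ vectors already listed. Then go to Step 6.

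4. Otherwise, apply Lemma 1 to the rows of $\Phi_2(s)$ over $\mathbb R(s)$. Serve each $Z\in\mathcal I$ $d$ times, with vectors of the form $\Phi_1(\lambda)\psi(\lambda)+\Phi_2(\lambda)h$.

5. Serve each $Z\in\mathcal R$ $d$ times, with vectors of the form $\Phi_2(\lambda)h$. Keep the listed vectors that lie in $\ker\pi$ independent.

6. Obtain $F$ from Proposition 1.

**Theorem 1:** *For the model of Section II, assume that: 1) $(L,B)$ is controllable, and 2) $q\ge16\,d^{1/m}n^{1-1/m}$. Then Algorithm 1 can be completed. It returns an eigenvalue-preserving, $(m,d)$-blocking gain with $F\mathbf 1=0$.*

**Proof:** Since $q\le n$, we have $\alpha\le1/16$ and $\alpha n=d\alpha^{1-m}\ge16^{m-1}d$. We first verify
$$2k+4b'\le q,\qquad 4mb\le n-d. \tag{3}$$
For $m=1$, these follow from $k=6d$, $b'=d$, $b\le n/6+d$ and $d\le n/16$.

For $m\ge2$, put $\xi=1/(6\alpha)\ge8/3$ and $\beta=m^m/(m!\,6^m)$. The sequence $m\beta$ equals $1/9$ at $m=2$, and its successive ratios are $(1+1/m)^{m+1}/6<1$. Since $g\le m\xi$, we have $\binom gi\le(m^m/m!)\,\xi^i$ for $i\le m$. Summing the geometric series and using $d\xi^m=n/6^m$ gives
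$$b\le\tfrac85\beta n,\qquad b'\le\tfrac85\beta n/\xi\le\tfrac8{15}\alpha n .$$
Also $k\le6\alpha n+m\le\frac{49}8\alpha n$ and $d\le n/256$. Thus $2k+4b'<15\alpha n$ and $4mb\le\frac{32}{45}n\le n-d$, which proves (3).

*Step 2.* The completed list has at most $(m+1)(d+1)+1\le16^md\le q$ vectors. Since $\dim\mathcal N(\lambda)=q$, the extension rule supplies them. For any $m$-set $S$, the vectors listed at $\lambda$ span a space that meets $\ker C_S$ in dimension at least $\nu_\lambda$. At least $d$ dimensions are therefore unobservable.

If Step 2 does not apply, then $L$ has more than $(n-d)/m\ge4b$ distinct eigenvalues. At most $b$ services are performed in the later steps. So the list has at most $2b-1$ entries before each service, and an unlisted eigenvalue is available.

*Step 3.* Each set $Z$ has at most $k$ nodes, and $k\le r$ by (3). Hence $\mathcal N(\lambda)\cap\ker C_Z$ has at least $q-r$ pivots. The sum of $\kappa_j-1$ over these pivots is at least $\tau\ge2b$. One of them must therefore have been used at most $\kappa_j-2$ times, as the step requires.

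At the end, at most $\kappa_j$ vectors have pivot $j$, and all listed eigenvalues are distinct. Suppose the vectors satisfy a nontrivial linear relation, and let $j$ be the least pivot that occurs in it. By (1), the chain-$j$ coordinates give a nontrivial relation among at most $\kappa_j$ vectors $(1,\lambda,\dots,\lambda^{\kappa_j-1})$ with distinct $\lambda$. This is impossible.

*Step 4.* For $Z\in\mathcal I$, the matrix $C_Z\Phi_2(s)$ has a nonzero $k\times k$ minor. Its degree is at most $\tau<2b$, so some unlisted eigenvalue $\lambda$ is not a root. At this $\lambda$ we can solve
$$C_Z\Phi_2(\lambda)h=-C_Z\Phi_1(\lambda)\psi(\lambda).$$
The resulting vector has image $\Phi_1(\lambda)\psi(\lambda)$ under $\pi$. If $\pi\mathbf 1\ne0$, then $\pi\mathbf 1$ has the same form with $\lambda=0$. There are at most $2b+1\le\sigma$ such images, because $2b<n/2$. They are independent by (2).

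*Step 5.* For $Z\in\mathcal R$, the matrix $C_Z\Phi_2(\lambda)$ has rank at most $k-1$ at every $\lambda$. By (3), the admissible vectors form a space of dimension at least $q-r-k+1\ge2b'+1$. At most $2b'+1$ vectors of $\ker\pi$ are to be listed, including $\mathbf 1$ if it lies there. The extension rule supplies them. The other listed vectors are independent modulo $\ker\pi$, so the entire list is independent.

Proposition 1 therefore applies in every case, and the pair $(0,\mathbf 1)$ gives $F\mathbf 1=0$. After Step 3 or Steps 4–5, every $m$-set lies in a set that was served $d$ times. Hence $d$ independent closed-loop eigenvectors vanish on it. ∎

### B. A Lower Bound Using Network Graph Cutsets

In [4], cutsets are used to create more zeros than there are actuation nodes. For generic undirected networks, cutsets also limit the number of zeros.

Let $\mathcal G$ be undirected and connected, with $2\le q<n$. Consider partitions $\mathcal V=\mathcal V_1\cup\mathcal V_{cut}\cup\mathcal V_2$ in which $|\mathcal V_{cut}|<q$, no edge joins $\mathcal V_1$ to $\mathcal V_2$, and $\mathcal V_2$ has no actuation node. Let $\zeta$ be the largest value of $|\mathcal V_{cut}|+|\mathcal V_2|$ over these partitions. If $\mathcal G$ is $q$-connected, then $\mathcal V_2$ is always empty and $\zeta=q-1$.

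Generic simplicity of the spectrum in the next lemma is known [13], and the connection between disjoint paths and generic rank is classical [14]. Here the rank is needed at the eigenvalues themselves, which depend on the weights.

**Lemma 2:** *For generic weights, $L$ has distinct eigenvalues and $(L,B)$ is controllable. Moreover, for each eigenvalue $\lambda$, every nonzero vector of $\mathcal N(\lambda)$ has at most $\zeta$ zero entries.*

**Proof:** We first show that $\chi(s,w)=\det(sI-L)/s$ is irreducible. This polynomial is homogeneous, monic in $s$, and of degree one in each weight. In a nontrivial factorization into two factors, both are homogeneous and can be taken monic in $s$. Each weight occurs in exactly one factor. Each factor contains some weight, because $\chi(0,w)\not\equiv0$.

By connectivity, some two adjacent edges $e,f$ belong to different factors. Setting all other weights to zero gives constants $c,c'$ with
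$$s^2-2(w_e+w_f)s+3w_ew_f=(s-cw_e)(s-c'w_f).$$
This forces $c=c'=2$ and $cc'=3$, a contradiction. By Gauss's lemma, $\chi$ is irreducible over $\mathbb R(w)$. Its discriminant is thus nonzero, so the eigenvalues are generically distinct.

Call a $q$-set $T$ *linked* if $q$ vertex-disjoint paths join $A$ to $T$, with paths of length zero allowed. Let $f_T(s,w)$ be the determinant of $L-sI$ with rows $A$ and columns $T$ deleted. Then $f_T(\lambda,w)=0$ exactly when a nonzero vector of $\mathcal N(\lambda)$ vanishes on $T$.

For linked $T$, extend the paths to a spanning forest with one path in each tree. Give the forest edges weight one and all other edges weight zero. The entries of $Lv$ sum to zero on each tree, and each tree has one actuation node. Hence $v\in\mathcal N(0)$ implies $Lv=0$. Such a $v$ is constant on each tree, so it is zero if it vanishes on $T$. Therefore $f_T(0,w)\not\equiv0$.

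Since $\deg_sf_T\le n-q<n-1$, the polynomials $f_T$ and $\chi$ are coprime over $\mathbb R(w)$. For generic weights, then, $f_T(\lambda,w)\ne0$ for every linked $T$ and every eigenvalue $\lambda$, including zero. Taking $T=A$ gives controllability, by the PBH test and the symmetry of $L$.

Finally, a set with more than $\zeta$ nodes cannot be separated from $A$ by fewer than $q$ vertices. By Menger's theorem it contains a linked $q$-set, so no nonzero vector of $\mathcal N(\lambda)$ vanishes on it. ∎

**Theorem 2:** *Assume that: 1) $\mathcal G$ is undirected and connected, 2) $2\le q<n$, and 3) the weights are generic. If an eigenvalue-preserving $(m,d)$-blocking gain exists, then*
$$d\binom nm\le n\binom\zeta m, \tag{4}$$
*and so $\zeta\ge d^{1/m}n^{1-1/m}$. In particular, if $\mathcal G$ is $q$-connected, then $q\ge1+d^{1/m}n^{1-1/m}$.*

**Proof:** The closed loop has distinct eigenvalues. Its unobservable subspace for $S$ is therefore spanned by the eigenvectors that vanish on $S$. So each $m$-set lies in at least $d$ of the $n$ zero sets, each of which has at most $\zeta$ nodes. Double counting gives (4). The rest follows from $\binom\zeta m/\binom nm\le(\zeta/n)^m$. ∎

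Three remarks indicate the scope of this bound.

1. The cost comes from keeping the eigenvalues. Without that constraint, $m+1$ actuation nodes in a controllable network can create an eigenspace of dimension $m+1$. Such an eigenspace meets $\ker C_S$ nontrivially for every $m$-set $S$.

2. Small cutsets can greatly reduce the count. In a controllable undirected network, suppose that $m+d$ nodes are actuated together with all their neighbors. Their indicator vectors lie in every $\mathcal N(\lambda)$, so Proposition 1 gives an eigenvalue-preserving $(m,d)$-blocking gain.

3. Bounded degree alone does not remove the cost. Suppose that, within $\mathcal G-A$, every set $P$ of at most half the vertices has at least $\gamma|P|$ outside neighbors. Suppose also that each actuation node has at least $1+1/\gamma$ neighbors in $\mathcal G-A$, none shared with another actuation node. For a partition as above, put $X=\mathcal V_{cut}\setminus A$. Then $|X|<|A\cap\mathcal V_1|$, which gives $|\mathcal V_1\setminus A|>|X|/\gamma$. So $\mathcal V_1\setminus A$ contains more than half of $\mathcal G-A$, and $|\mathcal V_2|\le|X|/\gamma$. Hence $\zeta<(1+1/\gamma)q$, and the lower bound keeps its order.

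### C. Sharp Counts for Complete Graphs

To attain (4), all $n$ eigenvectors must be assigned at once. The next lemma identifies zero patterns for which this is possible. Its first condition, and the use of Hall's theorem with it, come from work on MDS codes with constrained generator matrices [15].

**Lemma 3:** *Let $\mathcal G$ be the undirected complete graph, with $2\le q<n$. Let $Z_1,\dots,Z_n$ be sets of at most $q-1$ nodes such that:*

*(i) $\left|\bigcap_{i\in J}Z_i\right|\le q-|J|$ for every nonempty $J\subseteq\{1,\dots,q\}$;*

*(ii) $j\notin Z_j$ for every $j>q$.*

*Then, for generic weights, some eigenvalue-preserving closed loop has an eigenvector basis $v^{(1)},\dots,v^{(n)}$ in which $v^{(i)}$ vanishes on $Z_i$.*

**Proof:** Take a real $n\times q$ matrix whose column $i$ is zero on $Z_i$ and generic elsewhere. By (i) and Hall's theorem, all its $q\times q$ minors are nonzero. Its column space $\mathcal C$ thus contains a vector with no zero entry. After scaling the rows, we may assume $\mathbf 1\in\mathcal C$.

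We may also assume that every $Z_i$ has exactly $q-1$ nodes. For $i>q$, enlarge $Z_i$ while avoiding node $i$. For each $i\le q$ in turn, choose a $q$-set $T\supseteq Z_i$. Column $i$ is a combination of vectors of $\mathcal C$ that vanish on $T\setminus\{t\}$, where $t$ ranges over $T\setminus Z_i$. Exchange the column for one of these so that the columns remain a basis, and replace $Z_i$ by $T\setminus\{t\}$.

Write $\mathcal C=\{(a_l^Th)_{l=1}^n:h\in\mathbb R^q\}$, where $a_1,\dots,a_q$ is the standard basis. Any $q$ of the $a_l$ are independent. Let $h_i\ne0$ be orthogonal to all $a_l$ with $l\in Z_i$. Then $h_1,\dots,h_q$ are independent, and $a_j^Th_j\ne0$ for $j>q$ by (ii).

Next we reduce the claim to a single example. Stack the last $n-q$ rows of $L-sI$ on $C_{Z_i}$. Let $c_i(s,w)$ be the vector of signed maximal minors of this $(n-1)\times n$ matrix. It lies in $\mathcal N(s)\cap\ker C_{Z_i}$, and spans that space when the space is a line. With $\lambda_1,\dots,\lambda_n$ the eigenvalues of $L$, define
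$$\Delta(w)=\sum_{\rho}\det\big[c_1(\lambda_{\rho(1)},w)\ \cdots\ c_n(\lambda_{\rho(n)},w)\big]^2,$$
where $\rho$ ranges over all permutations. This expression is symmetric in the eigenvalues, so it is a polynomial in $w$. If $\Delta\not\equiv0$, then Lemma 2 and Proposition 1 finish the proof. All terms are nonnegative for real $w$, so it suffices to make one term nonzero. Weights of either sign may be used for this purpose.

For $j>q$, let $u_j=e_j-Ba_j$ and $\delta_j=\omega^j$, with $\omega$ large. Set
$$L=\sum_{j>q}\delta_ju_ju_j^T .$$
This matrix is symmetric and its kernel is $\mathcal C$, which contains $\mathbf 1$. It is therefore a Laplacian with real weights.

The Gram matrix $\Gamma$ of the $u_j$ satisfies $I\preceq\Gamma\preceq KI$, with $K$ independent of $\omega$. The nonzero eigenvalues of $L$ are those of $D^{1/2}\Gamma D^{1/2}$, where $D=\operatorname{diag}(\delta_j)$. In increasing order, we thus have
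$$\lambda_1=\dots=\lambda_q=0,\qquad \delta_j\le\lambda_j\le K\delta_j\quad(j>q).$$
If $h$ denotes the first $q$ entries of $v$, the condition $v\in\mathcal N(\lambda)$ reads
$$(\delta_l-\lambda)v_l=\delta_l\,a_l^Th\qquad(l>q). \tag{5}$$
At $\lambda=0$ the real solutions form $\mathcal C$. Hence $c_1(0,w),\dots,c_q(0,w)$ are a basis of $\mathcal C$.

Now take $j>q$ and $\omega>K$, so that $\lambda_j\ne\delta_l$ for $l\ne j$. A solution of (5) at $\lambda_j$ that vanishes on $Z_j$ has $h=\vartheta h_j$ for some scalar $\vartheta$. The equation for $l=j$ determines $\vartheta$ from $v_j$, and the other equations then determine $v$. The solutions therefore form a line.

Normalize this solution $v^{(j)}$ by setting its $j$th entry to $\delta_j/\lambda_j$. Then $\vartheta=(\delta_j-\lambda_j)/(\lambda_j\,a_j^Th_j)$, which stays bounded as $\omega\to\infty$. Moreover,
$$u_j^Tv^{(j)}=1,\qquad u_l^Tv^{(j)}=\vartheta\,(a_l^Th_j)\,\frac{\lambda_j}{\delta_l-\lambda_j}\quad(l>q,\ l\ne j).$$
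The last expression tends to zero for $l>j$ and stays bounded for $l<j$. Thus $\det[u_l^Tv^{(j)}]_{l,j>q}\to1$. For large $\omega$, the vectors $v^{(j)}$ are independent modulo $\mathcal C$, and the identity permutation gives a nonzero term of $\Delta$. ∎

A *symmetric $(n,k,d)$ design* consists of $n$ blocks of size $k$ on $n$ points, with each pair of points in exactly $d\ge1$ blocks. In such a design $k(k-1)=d(n-1)$, each point lies in $k$ blocks, and any two blocks share $d$ points [16]. For a family of $n$ node sets, consider the condition
$$\text{whenever }t'\ge1\text{ of the sets share }t\ge1\text{ nodes,}\quad t+t'\le q. \tag{6}$$

**Lemma 4:** *After renumbering nodes and sets, the hypotheses of Lemma 3 hold for: 1) any family satisfying (6) with $2\le q\le n/2$, and 2) any symmetric $(n,k,d)$ design with $k<n/2$, taking $q=k+1$. Such a design also satisfies (6).*

**Proof:** Condition (6) implies the size bound and (i). For (ii), we must match the last $n-q$ sets to the last $n-q$ nodes so that no set contains its partner. If Hall's condition fails, some $t'\ge1$ of these sets share $t\ge1$ of these nodes, with $t+t'>n-q$. This contradicts (6) when $q\le n/2$.

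In a design with $k<n/2$, we have $t+t'\le k+1$ if $t=1$ or $t'=1$. Otherwise $t+t'\le2d<k$. Thus (6) holds, and only the case $n=2k+1$ remains. There $n-q=k$, so Hall's condition can fail only if the last $k$ nodes form a block or the last $k$ blocks have a common point. Since $\binom nk>n$, we can number the points and blocks to avoid both events. ∎

For a given weighted graph, let $q^*(m,d)$ be the least number of actuation nodes that admits an eigenvalue-preserving $(m,d)$-blocking gain. Here $F\mathbf 1=0$ is not required. Adding actuation nodes never destroys feasibility, since their gains may be set to zero.

**Theorem 3:** *Let $\mathcal G$ be the undirected complete graph on $n$ nodes, with generic weights.*

1. *Suppose $k<n/2$ and $k(k-1)=d(n-1)$ for positive integers $k,d$. Then $q^*(2,d)\ge k+1$, with equality if and only if a symmetric $(n,k,d)$ design exists.*

2. *Suppose $m\ge2$ and $n=1+p+\dots+p^m$ for a prime power $p$. Then $q^*(m,1)=2+p+\dots+p^{m-1}$.*

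3. *For fixed $m\ge2$, $q^*(m,1)=(1+o(1))\,n^{1-1/m}$ as $n\to\infty$.*

**Proof:** *Part 1.* Inequality (4) rules out $q=k$. For $q=k+1$ it is an equality. A blocking gain then has $n$ zero sets of size exactly $k$ that cover each pair exactly $d$ times, so they form a symmetric design. Conversely, Lemmas 3 and 4 realize any such design.

*Part 2.* Put $\theta_j=1+p+\dots+p^j$. The hyperplanes of the projective space $PG(m,p)$ form a symmetric $(\theta_m,\theta_{m-1},\theta_{m-2})$ design, with $\theta_{m-1}<n/2$. Any $m$ points lie on a hyperplane. By Lemmas 3 and 4, $\theta_{m-1}+1$ actuation nodes suffice.

For the lower bound, we use the usual Schönheim counting argument (see [9]). With $q=\theta_{m-1}$, each of the $n$ zero sets has at most $\theta_{m-1}-1<n/p$ nodes. Choose a node that lies in at most $\theta_{m-1}-1$ sets, and retain only the sets containing it.

Whenever at most $\theta_j-1=p\theta_{j-1}$ sets remain, averaging gives a node that lies in at most $\theta_{j-1}-1$ of them. Choose that node and repeat. After $m$ choices no set remains, since $\theta_0=1$. The closed loop is then observable from any $m$-set containing the chosen nodes.

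*Part 3.* The lower bound is Theorem 2. For the upper bound, let $p$ be the largest prime with $\theta_m\le n$. By the prime number theorem, $p\sim n^{1/m}$ and $E=n-\theta_m=o(n)$.

Place one node at each point of $PG(m,p)$. Spread the other $E$ nodes evenly over the $p$ points $(1:x:\dots:x^m)$, $x\in\mathbb F_p$. A hyperplane contains at most $m$ of these points. It therefore carries at most $c=m\lceil E/p\rceil=o(n^{1-1/m})$ extra nodes.

Take the node sets of the hyperplanes, together with $E$ empty sets. They cover all $m$-sets. Since the hyperplane design satisfies (6), this family satisfies (6) with
$$q=\theta_{m-1}+1+c=(1+o(1))\,n^{1-1/m}.$$
For large $n$ we have $q\le n/2$, and Lemmas 3 and 4 complete the proof. ∎

## V. Numerical Examples

**Example 1:** Take the unit-weight path $1-3-2$, actuated at Nodes 1 and 2. Its eigenvalues are $0,1,3$, and it is observable from either end. The gain
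$$F=\frac13\begin{bmatrix}-2&-2&1\\ 2&2&-1\end{bmatrix}$$
keeps these eigenvalues, with eigenvectors $(2,0,1)^T$, $(1,-1,0)^T$ and $(0,1,-1)^T$ respectively. Each node misses a different mode, so $F$ is $(1,1)$-blocking. As in the exact designs of Theorem 3, the mode at zero is among those reassigned.

**Example 2:** Take generically weighted complete graphs and $m=2$. Three actuation nodes suffice to block a known pair [4]. Theorem 3 gives the following counts for an unknown pair.

| $n$ | $d$ | Minimum number of actuation nodes |
|---|---|---|
| 7 | 1 | 4, from the Fano plane |
| 111 | 1 | at least 13, since there is no projective plane of order 10 [17] |
| 133 | 1 | 13, from the plane of order 11 |
| $p^2+p+1$, $p\ge2$ | 1 | $p+2$ if and only if a projective plane of order $p$ exists |
| $4t-1$, $t\ge2$ | $t-1$ | $2t$ if and only if a Hadamard matrix of order $4t$ exists |

The last row uses the equivalence between Hadamard matrices and symmetric $(4t-1,2t-1,t-1)$ designs [16].

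## VI. Conclusions and Future Work

When the eigenvalues must be kept, not knowing the measurement locations can raise the actuation requirement from at most $m+2$ nodes to order $n^{1-1/m}$. This order suffices for every controllable, strongly connected network. It is necessary for well-connected undirected networks with generic weights. On generically weighted complete graphs, finite geometries give optimal designs.

Three questions remain: 1) the best constant in Theorem 1, which we have not optimized; 2) the exact count for a given sparse graph and actuator placement; and 3) the size of the required gains, which our arguments do not bound.
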